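# On the computation of geometric quantiles in strongly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantile of $n$ real numbers can be found in $O(n)$ steps, whatever the numbers are. For the geometric quantiles (M-quantiles) used in multivariate outlier detection, the known fast algorithms control only the value of an objective function. Their bounds for locating the quantile itself diverge as the data become nearly collinear or widely spread. In this article we remove that dependence, in the unit-cost model of real arithmetic. For any $n$ points in $\mathbb R^d$ and any index in the open unit ball, we give a randomized algorithm that uses $O(nd)$ arithmetic operations, comparisons and square roots, and at most four cube roots. It succeeds with probability at least $1-1/n$. If an observation is a quantile, it returns one. Otherwise it returns a point whose $k$-th Newton iterate is within $n^{-2^k}r$ of the quantile for all $k\ge0$, where $r$ is the distance from the quantile to the nearest observation. A deterministic version uses $O(nd\log n)$ operations. All constants are absolute. The cube roots cannot be dropped: already for the median of five points in the plane, no bounded number of the other operations guarantees an error of at most $r/2$.

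## 1. Introduction

Outlier rules for univariate data rest on sample quantiles, and the computation of these is a closed subject. Selection algorithms find any quantile of $n$ numbers in $O(n)$ steps [3, 10]. The count depends on $n$ alone, so it does not grow when an outlier moves further away or when two observations nearly coincide. We call such a bound *strongly* linear.

For data $x_1,\dots,x_n\in\mathbb R^d$, Chaudhuri [8] and Koltchinskii [14] define quantiles through the convex function

$$f(s)=\frac1n\sum_{i=1}^n\big(|s-x_i|-|x_i|\big),$$

where $|\cdot|$ is the Euclidean norm. Following Chakroborty, Iyer and Trindade [6], we call $f$ the *K-function* and $\partial f$ the *K-transform*. A *geometric quantile* of index $v$, with $|v|<1$, is a point $q$ such that $v\in\partial f(q)$. The index $v=0$ gives the geometric median, or Fermat–Weber point.

The authors of [6] compute the iterated Laplacians of the K-function and describe how the K-transform magnifies regions of high density. They also single out the computation of $q$ as an obstacle. For this they propose, without an iteration bound, the majorization–minimization (MM) map

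$$T(s)=\frac{nv+\sum_i x_i/|s-x_i|}{\sum_i 1/|s-x_i|}.\tag{1.1}$$

For $v=0$ this is Weiszfeld's iteration [20, 2], and much is known about that case. The median of five points is in general not expressible by radicals [1]. Newton-type methods converge quadratically near a nondegenerate solution [18]. The ellipsoid method [7] and interior point methods [21] minimize the sum of distances within a factor $1+\varepsilon$ in time polynomial in $n$, $d$ and $\log(1/\varepsilon)$. Stochastic gradients and subsampling are effective at low accuracy [4, 5]. At high accuracy, the best published bound we know is $O(nd\log^3(n/\varepsilon))$, due to Cohen, Lee, Miller, Pachocki and Sidford [9]. A bound on the objective can be converted into a bound on location, with a constant that depends on the sample [16].

That conversion cannot be made uniform. Consider the four points $(\pm1,\pm\tau)$, whose median is the origin. The sum of distances from $(1/2,0)$ is optimal up to a factor $1+O(\tau^2)$. Hence the bound of [9] for finding even one digit of the median diverges as $\tau\to0$. Started at $(1/2,0)$, the iteration (1.1) takes steps of length $O(\tau^2)$.

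Since there is no formula for $q$, the natural substitute for an exact answer is, in the spirit of Smale's approximate zeros [19], a point from which Newton's method doubles the number of correct digits at every step. We know of no earlier method that finds such a point in a number of operations polynomial in $n$ and $d$ alone, even for the planar median. This article makes the following contributions.

- For every sample and every index, we either find an observation that is an exact quantile or find such a starting point. This takes $O(nd)$ operations with randomization and $O(nd\log n)$ without it, together with at most four cube roots.
- The error is measured in location, relative to the distance $r$ from $q$ to the nearest observation. For the median this implies the usual guarantee on the objective. In fixed dimension, an error of $\eta r$ costs $O(n\log\log(1/\eta))$ operations with randomization.
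- With square roots alone, no algorithm with a bounded number of operations guarantees an error of at most $r/2$, even for $n=5$ and $d=2$.

Section 2 sets up the notation and states a refinement theorem. Section 3 builds the main result from five lemmas, and Section 4 explains the cube roots. The algorithm and all proofs are in the appendix.

Several ingredients are borrowed. That the Hessian has at most one ill-conditioned direction is a central observation of [9]. We also use sampling as in [10], variance-reduced gradients [13], the Frequent Directions sketch [11], prune-and-search [15, 12], and the marginal median as a robust center [17]. The steps that remove the dependence on the data are Lemmas 3.1–3.5.

## 2. The K-transform: Definitions and Refinement of an Approximate Inverse

An *operation* is an exact addition, subtraction, multiplication, division, comparison or square root of real numbers. A randomized algorithm may also draw uniform random numbers at unit cost. Cube roots are counted separately, and rounding to integers is not used. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We write $|y\wedge z|^2=|y|^2|z|^2-\langle y,z\rangle^2$. Put $u(y)=y/|y|$, and let $u(0)$ be a fixed unit vector.

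We shall need weighted objectives

$$\Phi(s)=\sum_{i=1}^N w_i|s-x_i|-\langle b,s\rangle,\qquad w_i>0,\quad |b|<\sum_i w_i.\tag{2.1}$$

The condition on $b$ is equivalent to $\Phi(s)\to\infty$ as $|s|\to\infty$. Geometric quantiles are the minimizers for $w_i=1$ and $b=nv$.

*Signs at $s$* are vectors $u_i$ with $|u_i|\le1$ and $s-x_i=|s-x_i|u_i$. The subgradients of $\Phi$ at $s$ are the corresponding vectors $\sum w_iu_i-b$. One of them is

$$g(s)=\sum_i w_i\,u(s-x_i)-b.$$

Fix a minimizer $q$, and put $\operatorname{gap}(s)=\Phi(s)-\Phi(q)$ and $\Gamma(s)=\langle g(s),s-q\rangle$. The remainders

$$B_i(s;h)=|s+h-x_i|-|s-x_i|-\langle u(s-x_i),h\rangle$$

are nonnegative and convex in $h$, and

$$\Gamma(s)=\operatorname{gap}(s)+\sum_i w_iB_i(s;q-s).\tag{2.2}$$

With $z=s-x_i$, direct computation gives

$$B_i(s;h)=\tfrac12|z+h|\,|u(z+h)-u(z)|^2=\frac{|h\wedge u(z)|^2}{|z+h|+|z|+\langle u(z),h\rangle},\tag{2.3}$$

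the last form holding when its denominator is nonzero. We also have

$$\frac{|h\wedge u(z)|^2}{2(|z|+|h|)}\le B_i(s;h)\le\min\Big\{2|h|,\frac{|h|^2}{2|z|}\Big\},\qquad |u(z+h)-u(z)|\le\frac{2|h|}{|z|}.\tag{2.4}$$

If $u_i,u_i'$ are signs at $s,s'$, and $r_i,r_i'$ are the distances of these points from $x_i$, then

$$\langle u_i-u_i',s-s'\rangle=(r_i+r_i')\big(1-\langle u_i,u_i'\rangle\big)\ge\tfrac12(r_i+r_i')|u_i-u_i'|^2.\tag{2.5}$$

Our first result improves a given approximation by a prescribed factor.

**Theorem 2.1 (Refinement).** *Let $n,d\ge2$ and $N\le3n$. There is a procedure that takes an objective (2.1), a point $\tilde s$, numbers $L_0,\delta_0>0$ and $\xi\in(0,1/2]$, and returns a point $s$ with the following property. If a minimizer $q$ satisfies $|\tilde s-q|\le L_0$ and $\Gamma(\tilde s)\le\delta_0$, then*

$$\operatorname{gap}(s)\le\xi\delta_0\quad\text{or}\quad|s-q|\le\xi L_0.$$

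*Its deterministic version uses $O(Nd\log(1/\xi))$ operations. Its randomized version uses $O(1+\log(1/\xi)/\log n)$ rounds of $O((N+\sqrt n)d)$ operations, each failing with probability at most $n^{-4}$. The operation counts hold whether or not the hypothesis on $q$ does.*

## 3. The Inverse K-transform in Linear Time

In linear time, Theorem 2.1 gains a fixed power of $n$. We must therefore find a starting point that is within a fixed power of $n$ of the region where Newton's method converges, however small and elongated that region is.

The first lemma inverts the K-transform with a small error in the co-domain. Its cost does not involve the spread of the data.

**Lemma 3.1.** *Let $n,d\ge2$ and $0<\varepsilon\le1/2$. A point $s$ and a vector $v'\in\partial f(s)$ with $|v'-v|\le\varepsilon$ can be found deterministically in $O(nd\log(1/\varepsilon))$ operations. If $1/\varepsilon$ is at most a fixed power of $n$, they can be found in $O(nd)$ operations with failure probability $O(n^{-3})$.*

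Suppose that the data lie on a line and that $v$ is parallel to it or zero. Projection onto the line does not increase the objective, so univariate selection returns an observation that is a quantile. **We exclude this case in the remaining lemmas**, and take $w_i=1$, $b=nv$.

Off the data, the Hessian of $\Phi$ is given by

$$z^TH(s)z=\sum_i\frac{|z\wedge(s-x_i)|^2}{|s-x_i|^3}.\tag{3.1}$$

If it were singular at a minimizer, all the signs there, and hence $b$, would be parallel. This is the excluded case. It follows that $q$ is unique, since a segment of minimizers would contain a point off the data with singular Hessian.

Put $r_i=|q-x_i|$ and $r=\min_ir_i$. When $r>0$, write $u_i=u(q-x_i)$, $H=H(q)$ and $W=\sum_i1/r_i\le n/r$. Let $\lambda>0$ and $\lambda_2$ be the two smallest eigenvalues of $H$.

The first Laplacian identity of [6] reads $\operatorname{tr}H=(d-1)W$. Thus the positive semidefinite matrix $S=WI-H=\sum_iu_iu_i^T/r_i$ has trace $W$. Its largest eigenvalue is $W-\lambda$, and the others sum to $\lambda$. Consequently

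$$\lambda_2\ge W/2,\qquad \sum_i\frac{u_i^THu_i}{r_i}=\operatorname{tr}(SH)\le2\lambda W.\tag{3.2}$$

The point of Lemma 3.1 may be far from $q$. The second lemma shows that it still identifies an almost nearest observation.

**Lemma 3.2.** *Let $0<\xi\le1/10$, and let $s$ be as in Lemma 3.1 with $\varepsilon=\xi^4/(800n)$. In $O(nd)$ operations one can list at most two observations, one of which satisfies $|a-q|\le(1+\xi)r$. This includes the case $r=0$.*

The third lemma is the central step. It finds the direction and the order of magnitude of $q-a$, although the length of this vector need not be comparable to any distance between observations.

**Lemma 3.3.** *Let $r>0$, and put $P=C_0n^3$ for a sufficiently large absolute constant $C_0$. Given an observation $a$, one can compute a unit vector $\omega$ and three numbers, using $O(nd)$ operations and two cube roots, with the following property. If $R=|q-a|\le1.1\,r$, then one of the numbers lies in $[R/P,PR]$, and*

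$$|\omega-u(q-a)|^2\le Cn^2\lambda r.$$

The fourth lemma turns this information into input for Theorem 2.1.

**Lemma 3.4.** *In Lemma 3.3, suppose that $R\le(1+1/(8P^2))r$, and let $\hat t\in[R/P,PR]$. Put*

$$\tilde s=a+\frac{\hat t}{2P}\,\omega,\qquad L_0=2P\hat t,\qquad \delta_0=2L_0|\langle g(\tilde s),\omega\rangle|+4L_0|g(\tilde s)|^2.$$

*Then $|\tilde s-q|\le L_0\le n^Cr$ and $\Gamma(\tilde s)\le\delta_0\le n^C\lambda r^2$.*

The last lemma describes a neighborhood of $q$ in terms of the norm

$$\|h\|_q=\frac1r\Big(\frac{h^THh}{\lambda}\Big)^{1/2}\ \ge\ \frac{|h|}{r}.$$

Part (b) gives the MM map its role in our algorithm. A single application converts accuracy in the Euclidean norm into accuracy in this stronger norm.

**Lemma 3.5.** *Let $r>0$ and $\beta=\|s-q\|_q$.*

*(a) $\operatorname{gap}(s)\ge\lambda r^2\beta^2/(2+2\beta)$. If $\beta\le1/2$, then $\operatorname{gap}(s)\le\lambda r^2\beta^2$.*

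*(b) If $|s-q|\le r/2$, then $\|T(s)-q\|_q\le\sqrt6\,|s-q|/r$.*

*(c) There is an absolute constant $K\ge2$ such that, if $\beta\le1/K$, then $H(s)$ is invertible and $\|s-H(s)^{-1}g(s)-q\|_q\le K\beta^2$.*

We can now state the main result. It makes no assumption on the sample, and repeated observations are allowed.

**Theorem 3.6.** *Let $n\ge2$, $x_1,\dots,x_n\in\mathbb R^d$, $|v|<1$ and $0<\varepsilon\le1/2$. There is a deterministic algorithm, using $O(nd\log(n/\varepsilon))$ operations and at most four cube roots, with the following output.*

1. *If some observation is a geometric quantile of index $v$, it returns such an observation.*
2. *Otherwise the quantile $q$ is unique, and it returns a point $s_0$ whose Newton iterates $s_{k+1}=s_k-\nabla^2f(s_k)^{-1}(\nabla f(s_k)-v)$ are all defined and satisfy*
$$|s_k-q|\le\varepsilon^{2^k}\min_i|q-x_i|,\qquad k=0,1,2,\dots$$

*If $\varepsilon\ge2^{-n}$, a randomized version does the same with probability at least $1-1/n$, using $O(nd\log(n/\varepsilon)/\log n)$ operations and at most four cube roots. For $\varepsilon=1/n$ this is $O(nd)$. The implied constants are absolute.*

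**Corollary 3.7.** *Let $0<\eta\le1/16$. With probability at least $1-1/n$, a point $s$ with $|s-q|\le\eta\min_i|q-x_i|$ for a quantile $q$ is obtained from at most four cube roots and*

$$O\big((nd^2+d^3)\log\log(1/\eta)\big)$$

*operations. The K-transform at this point contains a vector within $2\eta$ of $v$. For $v=0$, the point minimizes the sum of distances within a factor $1+\eta$.*

## 4. The cube root effect for $\mathbb R^2$

Suppose that $q$ lies at distance $t$ from a much smaller cluster, and much further from the remaining data. Along the relevant ray the objective is then approximately of the form $c_1/t+c_2t+c_3t^2$, plus a constant. The first term comes from the width of the cluster and the last from the distant points. When $c_2$ is negligible, the minimum lies at a distance of order $(c_1/c_3)^{1/3}$.

The five points

$$(0,\pm\tau),\qquad(1,0),\qquad(1,\pm\sqrt3)\tag{4.1}$$

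realize this situation. Their mutual distances have order $\tau$ or $1$, while their median lies at a distance of order $\tau^{2/3}$ from the sample.

**Theorem 4.1.** *Consider any algorithm, possibly randomized and with arbitrary real constants, that performs a bounded number of operations and takes no cube roots. Let $q$ be the geometric median of (4.1). The probability that the output satisfies $|s-q|\le\frac12\min_i|q-x_i|$ tends to zero as $\tau\to0$.*

Thus the conclusion of Theorem 3.6 fails with square roots alone, even if $O(nd)$ is replaced by an arbitrary function of $n$ and $d$.

## 5. Conclusion

The inverse K-transform shares the basic computational property of the univariate quantile function. In real arithmetic with square and cube roots, a randomized algorithm of linear cost finds either the quantile itself or a point of immediate quadratic convergence. Outliers, clusters, near-collinearity and extreme indices do not affect the bound.

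These are operation counts with very large constants, and we make no claim about rounding errors or bit complexity. We do not know whether the factor $\log n$ can be removed from the deterministic bound.

## Appendix A. Algorithm for Computation of Geometric Quantiles

**Step 0.** If the data lie on a line and $v$ is parallel to it or zero, use univariate selection [3] and stop.

**Step 1.** Apply Lemmas 3.1 and 3.2 with $\xi=1/(8P^2)$. If a listed observation $a$ satisfies $v\in\partial f(a)$, return it.

**Step 2.** Apply Lemma 3.3 to each listed observation. This gives at most six triples $(a,\omega,\hat t)$. Discard those with $\hat t\notin(0,\infty)$.

**Step 3.** For each triple, form $\tilde s,L_0,\delta_0$ as in Lemma 3.4. If $\delta_0=0$, return $\tilde s$, which is then the quantile. Otherwise apply Theorem 2.1, with the accuracy specified in Appendix H.

**Step 4.** Apply $T$ once to each resulting point that is not an observation. Return the image with the smallest value of $\Phi$.

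## Appendix B. Proof of Theorem 2.1

Let $M$ be an integer exceeding a large absolute constant. We maintain a list $\mathcal A$ of points and two numbers $\delta,L$, initially $\{\tilde s\},\delta_0,L_0$. Let $a_0$ denote the member of $\mathcal A$ with the smallest $\Phi$. The invariant is

$$\Gamma(a)\le\delta\ \text{ for some }a\in\mathcal A,\qquad|a_0-q|\le L.$$

It implies $\operatorname{gap}(a_0)\le\delta$. Each round will divide $\delta L$ by at least $M^{1/3}$. After $O(1+\log(1/\xi)/\log M)$ rounds we have $\delta L\le\xi^2\delta_0L_0$, and we return $a_0$.

**Two preliminary facts.**

(i) If $\operatorname{gap}(y\pm h)\le\delta'$, then $\sum_iw_i[B_i(y;h)+B_i(y;-h)]\le2\delta'$. Each bracket is at least $2|h|-2|y-x_i|$. Hence the points within $|h|/2$ of $y$ have total weight at most $2\delta'/|h|$.

(ii) Given unit vectors $z_i$ and weights $c_i>0$, one can minimize $\sum_ic_i|z_i\wedge\theta|^2$ over unit vectors $\theta$, within a factor $2$, in $O(Nd)$ operations. This is the smallest case of [11], and we recall the proof. Start with $Z=0$. For each $i$, add $c_iz_iz_i^T$ to $Z$, and then subtract $\mu_i\Pi_i$, where $\mu_i$ is the second largest eigenvalue of the sum and $\Pi_i$ projects onto its range. The matrix $Z$ keeps rank at most one, so each update costs $O(d)$. At the end $\sum c_iz_iz_i^T=Z+\sum\mu_i\Pi_i$ has trace $\operatorname{tr}Z+2\sum\mu_i$. The quantity to be minimized is therefore always at least $\sum\mu_i$, and it is at most $2\sum\mu_i$ at a leading eigenvector of $Z$.

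**First half of a round.** Put $\ell=L/M$. For each $a\in\mathcal A$, obtain $\theta_a$ from (ii) with $z_i=u(a-x_i)$ and $c_i=w_i/(|a-x_i|+\ell)$. Among the points $a$ and $a\pm\ell\theta_a$, look for $y^*$ with

$$|y^*-a_0|\ge\ell/2,\qquad\Phi(y^*)\le\Phi(a_0)+138\,\delta.$$

If there is none, we claim that $|a_0-q|\le3\ell$. We then replace $L$ by $3\ell$ and end the round.

To prove the claim, take $a\in\mathcal A$ with $\Gamma(a)\le\delta$. Since $a$ was rejected, $|a-a_0|<\ell/2$. Suppose that $|a-q|\ge2\ell$. Let $e=u(q-a)$, and choose $\theta=\pm\theta_a$ with $\langle\theta,e\rangle\ge0$.

By (2.2), $\sum w_iB_i(a;\ell e)\le\delta$. So (2.4) gives $\ell^2\sum c_i|z_i\wedge e|^2\le2\delta$, and the same sum with $\theta$ in place of $e$ is at most $4\delta$. By the triangle inequality for sines, $k=\ell(\theta-e)$ satisfies $|k|^2\sum c_i\le24\delta$.

Let $y=a+\ell e$. The gap is at most $\delta$ on $[a,q]$, so by (i) the points within $\ell/2$ of $y$ weigh at most $2\delta/\ell$. All other points satisfy $|a-x_i|+\ell\le5|y-x_i|$. Using (2.4) and $|k|\le2\ell$, we get

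$$\operatorname{gap}(y+k)\le2\operatorname{gap}(y)+\sum_iw_i[B_i(y;k)+B_i(y;-k)]\le2\delta+16\delta+120\delta.$$

Thus $y+k=a+\ell\theta$ would have been accepted. Hence $|a-q|<2\ell$, and the claim follows.

**Second half: a cylinder containing $q$.** Suppose that $y^*$ was found. Put $\theta=u(y^*-a_0)$ and $\bar s=a_0+\ell\theta/4$. The gap is at most $C\delta$ on the segment with endpoints $\bar s\pm\ell\theta/4$. For the rest of this appendix write

$$r_i=|\bar s-x_i|,\quad u_i=u(\bar s-x_i),\quad\sigma_i=|u_i\wedge\theta|,\quad B_i(h)=B_i(\bar s;h),\quad h^*=q-\bar s.$$

Then $|h^*|\le2L$. Let $I=\{i:r_i\le\ell/8\}$, and note that $r_i+2L\le CMr_i$ for $i\notin I$. By (i) and (2.4),

$$\sum_{i\in I}w_i\le\frac{CM\delta}{L},\qquad\sum_iw_iB_i(\pm\ell\theta/4)\le C\delta,\qquad\sum_iw_i\frac{L^2\sigma_i^2}{r_i+L}\le CM^2\delta.\tag{B.1}$$

Take signs $u_i^*$ at $q$ with $\sum w_iu_i^*=b$. Then

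$$\operatorname{gap}(\bar s)=\sum_iw_ir_i\big(1-\langle u_i,u_i^*\rangle\big),\qquad B_i(h^*)=|q-x_i|\big(1-\langle u_i,u_i^*\rangle\big).$$

Comparing these for $i\notin I$, and using $B_i(h^*)\le4L$ for $i\in I$, gives

$$\sum_iw_iB_i(h^*)\le CM\delta.\tag{B.2}$$

Now $|h^*\wedge\theta|\le|h^*\wedge u_i|+2L\sigma_i$. From (2.4), (B.1) and (B.2) we obtain, for a suitable absolute $C_1$,

$$|h^*\wedge\theta|\le\varrho:=\min\Big\{2L,\ C_1M\sqrt\delta\,\Big(\sum_i\frac{w_i}{r_i+L}\Big)^{-1/2}\Big\}.$$

Let $\varsigma_i\in\{\pm1\}$ be the sign of $-\langle u_i,\theta\rangle$, chosen arbitrarily at zero. Put

$$R_i(t)=(\varsigma_it-r_i)_+,\qquad\kappa_i=\frac{L^2\sigma_i^2+\varrho^2}{r_i+L}+L\,\mathbf 1_{\{i\in I\}}.$$

Then $\sum w_i\kappa_i\le CM^2\delta$. Let $\gamma=1/M$. We claim that for $h=t\theta+k$ with $k\perp\theta$, $|t|\le2L$ and $|k|\le\varrho$,

$$R_i(t)\le B_i(h)+9\kappa_i,\qquad B_i((1-\gamma)h)\le CM\big(R_i(t)+M\kappa_i\big).\tag{B.3}$$

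For the first inequality we may assume $R_i(t)>0$, so that $r_i\le2L$. Then

$$B_i(h)\ge-\langle u_i,h\rangle-r_i\ge R_i(t)-2L\sigma_i^2-\varrho\sigma_i\ge R_i(t)-9\kappa_i.$$

The second inequality holds for $i\in I$, because its left side is at most $8L$. For $i\notin I$, write $(1-\gamma)h=(1-\gamma/2)t'\theta+(\gamma/2)k'$. Here $t'$ has the sign of $t$, $|t'|\le(1-\gamma/2)|t|$ and $|k'|\le2\varrho/\gamma$. Convexity and (2.4) give

$$B_i((1-\gamma)h)\le B_i(t'\theta)+\varrho^2/(\gamma r_i).$$

If $\varsigma_it'\le(1-\gamma/4)r_i$, the denominator in (2.3) is at least $\gamma r_i/2$, so $B_i(t'\theta)\le8L^2\sigma_i^2/(\gamma r_i)$. Otherwise $r_i\le(1-\gamma/4)\varsigma_it$, so $B_i(t'\theta)\le2|t|\le8R_i(t)/\gamma$. This proves (B.3).

Let $[t_-,t_+]$ be the set of $t\in[-2L,2L]$ with $\sum w_iR_i(t)\le C_2M^2\delta$. The sum is convex and piecewise linear, so the endpoints are found in $O(N)$ operations by repeatedly halving the set of breakpoints at its median. For $C_2$ large, (B.1)–(B.3) show that the interval contains $\pm\ell/4$ and $\langle h^*,\theta\rangle$. Hence $h^*$ lies in the cylinder

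$$\mathcal K=\{t\theta+k:\ t_-\le t\le t_+,\ k\perp\theta,\ |k|\le\varrho\}.$$

**Second half: descent in the cylinder.** Use the norm $\|t\theta+k\|^2=t^2/L^2+|k|^2/\varrho^2$. In this norm $\mathcal K$ has diameter at most $5$ and contains the ball of radius $1/(4M)$ about $0$. Put

$$p_i=w_i\big(R_i(t_-)+R_i(t_+)+M\kappa_i\big)>0,\qquad p=\sum_ip_i\le CM^3\delta.$$

By (B.3), $w_iB_i\le CMp_i$ on $(1-\gamma)\mathcal K$.

For $h\in\mathcal K'=(1-2\gamma)\mathcal K$, the vector $d_i(h)=w_i(u(\bar s+h-x_i)-u_i)$ is a subgradient of $w_iB_i$ at $h$. Therefore

$$\gamma\langle d_i(h),z\rangle\le w_iB_i(h+\gamma z)\le CMp_i\qquad(z\in\mathcal K),$$

and $d_i(h)$ has dual norm at most $CM^3p_i$. Likewise, on $(1-\gamma)\mathcal K$,

$$-\langle g(\bar s),z\rangle\le\operatorname{gap}(\bar s)+\sum_iw_iB_i(z)\le CM^4\delta,$$

so $g(\bar s)$ has dual norm at most $CM^5\delta$. If $i$ is drawn with probability $p_i/p$, then

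$$\hat g=g(\bar s)+(p/p_i)\,d_i(h)$$

has mean $g(\bar s+h)$ and dual norm at most $G=CM^6\delta$.

Take $m=M^{14}$ projected gradient steps on $\mathcal K'$ in the norm $\|\cdot\|$. Start from $h_1=0$, and use the step size $5/(G\sqrt m)$ with a fresh draw at each step. Expanding $\|h_{j+1}-z\|^2$ and summing gives the standard bound [22]

$$\frac1m\sum_{j=1}^m\langle\hat g_j,h_j-z\rangle\le\frac{5G}{\sqrt m}\le\frac{C\delta}{M}\qquad(z\in\mathcal K').$$

Choose $z=(1-2\gamma)h^*$, and write $y_j=\bar s+h_j$. Then

$$\langle g(y_j),h_j-z\rangle=(1-2\gamma)\Gamma(y_j)+2\gamma\langle g(y_j),y_j-\bar s\rangle\ge\tfrac12\Gamma(y_j)-2\gamma\operatorname{gap}(\bar s).$$

Taking expectations yields

$$\frac1m\sum_{j=1}^m\mathbb E\,\Gamma(y_j)\le C\delta/M.\tag{B.4}$$

All the $y_j$ are within Euclidean distance $6L$ of $q$. We replace $(\delta,L)$ by $(\delta/\sqrt M,\,6L)$ and form the new list as follows.

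*Deterministic version.* Let $M$ be a constant, use $g(y_j)$ in place of $\hat g_j$, and list all $m$ iterates. By (B.4) the invariant holds. The round costs $O(Nd)$.

*Randomized version.* For bounded $n$, use the deterministic version. Otherwise let $M$ be the least integer with $M^{32}\ge n$. Perform $J$ independent runs, and list one uniformly chosen iterate from each. By (B.4) and Markov's inequality, the invariant fails with probability at most $(C/\sqrt M)^J$. This is at most $n^{-4}$ for an absolute constant $J$. A gradient step costs $O(d+\log n)$, so the round costs $O((N+\sqrt n)d)$. ∎

## Appendix C. Proof of Lemma 3.1

Call $x$ an *$\varepsilon$-solution* of (2.1) if $\partial\Phi(x)$ contains a vector of norm at most $\varepsilon$. We start from $w_i=1/n$ and $b=v$. We reduce a problem with $N$ points and tolerance $\varepsilon$ to one with at most $3N/4$ points and tolerance $\varepsilon/14$. A reduction adds weight at most $4\varepsilon/7$, so the total weight always stays below $2$. If $N=1$, the single point is a minimizer.

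Let $N\ge2$. Let $z$ be the vector of unweighted marginal medians, and let $\rho$ be the $(\lfloor N/2\rfloor+1)$-th smallest distance from $z$ to the points. Both are found in $O(Nd)$ operations. If $\rho=0$, merge the points located at $z$ and recurse. Assume from now on that $\rho>0$.

*A closed ball of radius $\rho/4$ contains fewer than $3N/4$ points.* Indeed, suppose that a ball with center $y$ and radius $t$ contains at least $3N/4$ points. In each coordinate $j$, at least $N/4$ of them differ from $y_j$ by at least $|z_j-y_j|$. Summing the squares gives $|z-y|\le2t$, and so $\rho\le3t$.

Put $\alpha=\varepsilon/7$, $\sigma=\alpha^2\rho/100$ and $L_0=10\rho/\alpha^2$. Let $\Phi_\sigma$ be $\Phi$ with each distance $|y|$ replaced by $|y|_\sigma=(|y|^2+\sigma^2)^{1/2}$. Set

$$\Theta(x)=\Phi_\sigma(x)+\alpha|x-z|_\sigma.$$

This is the restriction to $\mathbb R^d\times\{0\}$ of an objective (2.1) in $\mathbb R^{d+1}$, with points $(x_i,\pm\sigma)$ and $(z,\pm\sigma)$ and halved weights. That objective is $5$-Lipschitz. It is convex and even in the last coordinate, so projection onto $\mathbb R^d$ does not increase it.

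Apply Theorem 2.1 to it from $(z,0)$, with $\delta_0=5L_0$ and $\xi=\alpha^6/30000$. Let $s$ be the projected output. If $\Theta$ has a minimizer within $L_0$ of $z$, then $\Theta(s)-\min\Theta\le5\xi L_0=\alpha^2\sigma/6$. Since $\nabla\Theta$ is $(3/\sigma)$-Lipschitz, this forces $|\nabla\Theta(s)|\le\alpha$. We test the last inequality.

**Case 1: $|\nabla\Theta(s)|\le\alpha$.** Then $|\nabla\Phi_\sigma(s)|\le2\alpha$. We have $\big|u(y)-y/|y|_\sigma\big|\le\sigma/|y|$. So if no point lies within $\sigma/\alpha$ of $s$, then $s$ is a $4\alpha$-solution and we stop.

Otherwise let $a$ be a point within $\sigma/\alpha$ of $s$. Call $x_i$ *far* if $|x_i-s|>\rho/4$. Form $\Phi'$ by deleting the far points, adding $4\alpha$ to the weight of $a$, and replacing $b$ by

$$b'=b-\sum_{\text{far}}w_i\frac{s-x_i}{|s-x_i|_\sigma}.$$

Fewer than $3N/4$ points remain. Without the added weight, the smoothed version of $\Phi'$ has gradient $\nabla\Phi_\sigma(s)$ at $s$. Convexity therefore gives

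$$\Phi'(x)-\Phi'(s)\ge-2\sigma-2\alpha|x-s|+4\alpha\big(|x-s|-2\sigma/\alpha\big)=2\alpha|x-s|-10\sigma.$$

In particular $\Phi'$ tends to infinity, so it is again of the form (2.1).

An $(\alpha/2)$-solution $x$ of $\Phi'$ satisfies $\Phi'(x)-\Phi'(s)\le\alpha|x-s|$, and hence $|x-s|\le10\sigma/\alpha$. By (2.4), for each far point the vectors $u(x-x_i)$ and $(s-x_i)/|s-x_i|_\sigma$ differ by at most $\alpha$. Restoring the far points and removing the added weight, we see that $x$ solves the original problem with tolerance $\alpha/2+2\alpha+4\alpha\le\varepsilon$.

**Case 2: $|\nabla\Theta(s)|>\alpha$.** Then $\Theta$ has no minimizer within $L_0$ of $z$. Form $\Phi'$ by merging all points within $\rho$ of $z$ into one point at $z$. At most $\lceil N/2\rceil\le3N/4$ points remain, and $|\Phi'-\Phi|\le2\rho$.

Let $x$ be an $(\alpha/2)$-solution of $\Phi'$, and suppose that $|x-z|\le\rho/\alpha$. As $\Phi'$ is $4$-Lipschitz, every $y$ satisfies

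$$\Phi'(y)\ge\Phi'(z)-4\rho/\alpha-\rho/2-\tfrac\alpha2|y-z|.$$

It follows that $\Theta(y)-\Theta(z)\ge\frac\alpha2|y-z|-5\rho/\alpha$. This places the minimizer of $\Theta$ within $L_0$ of $z$, a contradiction. Thus $|x-z|>\rho/\alpha$. By (2.4), undoing the merge changes each sign at $x$ by at most $2\alpha$. So $x$ solves the original problem with tolerance $\alpha/2+4\alpha\le\varepsilon$.

**Cost.** Level $k$ has at most $(3/4)^kn$ points and tolerance $14^{-k}\varepsilon$. The deterministic cost is of order

$$\sum_k(3/4)^knd\,\big(k+\log(1/\varepsilon)\big)=O(nd\log(1/\varepsilon)).$$

In the randomized case there are $O(\log n)$ levels with $O(1)$ rounds each. The cost is $O(nd+\sqrt n\,d\log n)=O(nd)$, and the failure probability is $O(n^{-3})$.

Finally, $\partial f(s)$ is a point or a ball. Its nearest point $v'$ to $v$, and signs representing $v'$, are found in $O(nd)$ operations. ∎

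## Appendix D. Proof of Lemma 3.2

Let $u_i'$ be signs at $s$ with sum $nv'$, and put $r_i'=|s-x_i|$. List an observation nearest to $s$, say $x_1$. Also list the one nearest to $s$ among those with $\langle u_i',u_1'\rangle<0$, if there are any.

Put $\ell=|q-s|$. If $\ell\le\xi r/2$, then $|x_1-q|\le r+2\ell\le(1+\xi)r$. So assume $\ell>\xi r/2$, and put $e=(q-s)/\ell$.

Take signs $u_i$ at $q$ with sum $nv$. Summing (2.5) and using $r_i+r_i'\ge\ell$ gives

$$|u_i-u_i'|\le(2n\varepsilon)^{1/2}=\xi^2/20\qquad\text{for every }i.$$

Consider the indices with $r_i'\le r+\ell$, so that $r_i'\le3\ell/\xi$. We have

$$e=\frac{r_i-r_i'}{\ell}\,u_i+\frac{r_i'}{\ell}\,(u_i-u_i').$$

The last term has norm at most $3\xi/20$. Hence the coefficient of $u_i$ has absolute value between $1-3\xi/20$ and $1$. If $\varsigma_i$ is its sign, then

$$|u_i-\varsigma_ie|\le\xi/3,\qquad|u_i'-\varsigma_ie|\le\xi/2.$$

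When $\varsigma_i=1$ we have $r_i\ge\langle q-x_i,e\rangle=\ell+r_i'\langle u_i',e\rangle\ge\ell$. Since $r_i'=|r_iu_i-\ell e|$, it follows for either sign that

$$\big|r_i'-(r_i-\varsigma_i\ell)\big|\le\xi r_i/3.\tag{D.1}$$

Let $x_j$ be nearest to $q$. Then $r_j'\le r+\ell$. Among the indices under consideration, $\langle u_i',u_1'\rangle$ has the sign of $\varsigma_i\varsigma_1$. Therefore one listed observation $x_i$ has $\varsigma_i=\varsigma_j$ and $r_i'\le r_j'$. By (D.1), $(1-\xi/3)r_i\le(1+\xi/3)r$, and so $r_i\le(1+\xi)r$. ∎

## Appendix E. Proof of Lemma 3.3

Translate so that $a=0$. Put $\rho_i=|x_i|$ and $y_i=u(-x_i)$. For notation only, order the points so that $\rho_1\le\dots\le\rho_n$. Let $m$ be the multiplicity of $a$.

**Construction of $\omega$.** For $m\le j\le n$ put $G_j=b-\sum_{i>j}y_i$. By the triangle inequality, $|G_j|-j$ is nonincreasing in $j$. It is positive at $j=m$, because $a$ is not the quantile, and negative at $j=n$.

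Let $j$ be the first index with $|G_j|\le j$. It is found in $O(nd)$ operations without sorting: select the median of the undecided distances, test it, and discard half of the undecided points while storing the required partial sum.

Choose $\vartheta\in(0,1]$ with $|G_{j-1}+\vartheta y_j|=j-1+\vartheta$. After squaring, this is a linear equation. Put

$$p=j-1+\vartheta,\qquad\omega=(G_{j-1}+\vartheta y_j)/p,\qquad\rho=\rho_j>0.$$

Split $x_j$ into two copies with weights $\vartheta$ and $1-\vartheta$, omitting the second if its weight is zero. Let $\mathcal N$ consist of $x_1,\dots,x_{j-1}$ and the first copy, and let $\mathcal F$ be the rest. Denote the weights by $w_i\le1$. Then $\rho_i\le\rho$ on $\mathcal N$, $\rho_i\ge\rho$ on $\mathcal F$, and

$$b=\sum_{\mathcal N}w_i\,\omega+\sum_{\mathcal F}w_i\,y_i.\tag{E.1}$$

**Two identities.** Assume $R\le1.1r$. Put $e=q/R$ and $\Delta=|\omega-e|$, and define

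$$A=\sum_{\mathcal N}w_i\big(1-\langle u_i,e\rangle\big),\qquad D=\sum_{\mathcal N}w_i\big(1-\langle u_i,\omega\rangle\big),$$

$$E(z)=\sum_{\mathcal F}w_i\langle u(Rz-x_i)-y_i,z\rangle\qquad(|z|=1).$$

By (2.5), the terms of $E(z)$ are nonnegative, and the Cauchy–Schwarz inequality gives

$$\sum_{\mathcal F}w_i|u(Rz-x_i)-y_i|\le\big(2nRE(z)/\rho\big)^{1/2}.\tag{E.2}$$

Equate (E.1) with $b=\sum w_iu_i$, and take inner products with $e$ and with $\omega$. This gives

$$A=\tfrac p2\Delta^2+E(e),\qquad|D-E(e)|\le\Delta\big(2nRE(e)/\rho\big)^{1/2},\qquad D\ge\tfrac12\Delta^2.\tag{E.3}$$

The last inequality retains only the term of $a$. Note that $A=E(e)=0$ or $D=E(e)=0$ would put all the data on a line through $q$. This is impossible, since $\lambda>0$.

**Accuracy of $\omega$.** By (3.2) applied to the term of $a$, we have $e^THe\le3n\lambda$.

If $\rho\le R$, then $\langle u_i,e\rangle\ge0$ and $r_i\le2R$ on $\mathcal N$. Hence

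$$\Delta^2\le2A\le2\sum_{\mathcal N}w_i|u_i\wedge e|^2\le4R\,e^THe.$$

If $\rho>R$, differentiation gives

$$E(z)=\sum_{\mathcal F}w_i\int_0^R\frac{|z\wedge x_i|^2}{|tz-x_i|^3}\,dt.\tag{E.4}$$

Here $|te-x_i|\ge(\rho_i+r_i-R)/2\ge r_i/2$, so $E(e)\le8R\,e^THe$. By (E.3), $\Delta^2\le CnE(e)$.

In both cases $\Delta^2\le Cn^2\lambda r$, as asserted.

**The three numbers.** The first is $\rho$. For the other two, define the quadratic forms

$$V(z)=\sum_{\mathcal N}w_i|z\wedge x_i|^2,\qquad\Lambda(z)=\sum_{\mathcal F}w_i|z\wedge x_i|^2/\rho_i^3.$$

For $t>0$ put $\alpha_i(t)=1-\langle u(t\omega-x_i),\omega\rangle$, which is nonincreasing, and $\beta_i(t)=B_i(0;t\omega)$, which is nondecreasing. Let

$$t_1=\sup\Big\{t:\ t\max_{\mathcal F}w_i\beta_i(t)\le V(\omega)\Big\},\qquad t_2=\sup\Big\{t:\ \max_{\mathcal N}w_i\alpha_i(t)\ge t\Lambda(\omega)\Big\}.$$Put $Q=C_3n^2$ with $C_3$ large. If $R/Q\le\rho\le QR$, the first number suffices. We show that $t_1$ or $t_2$ suffices otherwise, and then compute both up to constant factors.

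**Case 1: $\rho<R/Q$.** For a unit vector $z$, $t\ge2\rho$ and $i\in\mathcal N$, we have

$$1-\langle u(tz-x_i),z\rangle\asymp|z\wedge x_i|^2/t^2.\tag{E.5}$$

So $A\asymp V(e)/R^2$. By (E.3),

$$V(\omega-e)\le p\rho^2\Delta^2\le2\rho^2A\le CV(e)/Q^2.$$

Since $\sqrt V$ is a seminorm, $V(\omega)\asymp V(e)\asymp R^2A>0$.

*Lower bound for $t_1$.* The point $y=Re/2$ is at distance at least $R/3$ from all the data. The point $x=R\omega/2$ therefore satisfies $|x-x_i|\le4|y-x_i|$ and $|u(x-x_i)-u(y-x_i)|\le R\Delta/|y-x_i|$. The first form in (2.3) gives

$$\beta_i(R/2)\le8B_i(0;y)+12R\Delta^2.$$

For $i\in\mathcal F$, convexity gives $w_iB_i(0;y)\le w_iB_i(0;q)\le RE(e)$. With (E.3), we obtain $w_i\beta_i(R/2)\le CRA\le CV(\omega)/R$. Hence $t_1\ge cR$.

*Upper bound for $t_1$.* By (E.1), the function

$$\Psi(x)=\sum_{\mathcal N}w_i\big(|x-x_i|-\langle\omega,x-x_i\rangle\big)+\sum_{\mathcal F}w_iB_i(0;x)$$

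differs from $\Phi$ by a constant. Minkowski's inequality and (E.3) give

$$\sqrt A\le\sqrt D+\Delta\sqrt{p/2}\le(1+\sqrt n)\sqrt D.$$

Therefore

$$\min\Psi=\Psi(q)\ge rD\ge cV(\omega)/(nR).$$

If $t\ge2\rho$ belongs to the set defining $t_1$, then (E.5) gives $\Psi(t\omega)\le CnV(\omega)/t$. Comparing the two bounds, $t_1\le Cn^2R$.

**Case 2: $\rho>QR$.** By (E.4), $E(z)\asymp R\Lambda(z)$. By (E.3), $|D-E(e)|\le(D+E(e))\sqrt{n/Q}$. Hence $D\asymp E(e)>0$. Moreover

$$\Lambda(\omega-e)\le n\Delta^2/\rho\le Cn\Lambda(e)/Q,$$

so $\Lambda(\omega)\asymp\Lambda(e)$. Thus

$$D\asymp E(\omega)\asymp R\Lambda(\omega)>0.\tag{E.6}$$

Put $x=R\omega$ and $\bar A=\sum_{\mathcal N}w_i\alpha_i(R)$. By (2.4), $|u(x-x_i)-u_i|\le3\Delta$. Therefore

$$\big|\sqrt{\bar A}-\sqrt D\big|\le3\Delta\sqrt{n/2},\tag{E.7}$$

and in particular $\bar A\le CnD$.

For the reverse inequality, sum (2.5) at $x$ and $q$, and retain only the term of $a$. This gives $\langle g(x),x-q\rangle\ge R\Delta^2$, so $\Delta\le|g(x)|$. By (E.1), (E.2) and (E.6),

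$$\Delta\le|g(x)|\le(2n\bar A)^{1/2}+C(nD/Q)^{1/2}.$$

Substituting in (E.7) gives $D\le Cn^2\bar A+Cn^2D/Q$. For $C_3$ large, the last term is at most $D/2$. We conclude that

$$cn^{-2}R\Lambda(\omega)\le\bar A\le CnR\Lambda(\omega).$$

The $\alpha_i$ are nonincreasing, and $\mathcal N$ has at most $n$ members. Hence $cR/n^3\le t_2\le CnR$.

**Computation.** Put $h_i=|\omega\wedge x_i|$, and call $x_i$ *ahead* if $\langle x_i,\omega\rangle>0$. Define

$$\tilde\alpha_i(t)=\begin{cases}1,&x_i\text{ ahead and }t\le\rho_i,\\[2pt] h_i^2/\max(t,\rho_i)^2,&\text{otherwise,}\end{cases}$$

$$\tilde\beta_i(t)=\begin{cases}t,&x_i\text{ ahead and }t\ge\rho_i,\\[2pt] t^2h_i^2/\big(\rho_i^2\max(t,\rho_i)\big),&\text{otherwise.}\end{cases}$$

These have the same monotonicity as $\alpha_i$ and $\beta_i$, and

$$c\,\tilde\alpha_i(2t)\le\alpha_i(t)\le C\tilde\alpha_i(t/2),\qquad c\,\tilde\beta_i(t/2)\le\beta_i(t)\le C\tilde\beta_i(2t).\tag{E.8}$$

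To check the first pair, note that $\alpha_i(t)$ is one minus the cosine of an angle whose sine is $h_i/|t\omega-x_i|$. It is always at least half the squared sine. If $x_i$ is not ahead, or if $t\ge2\rho_i$, it is at most the squared sine, and $|t\omega-x_i|\asymp\max(t,\rho_i)$. If $x_i$ is ahead, then $\alpha_i(t)\ge1/2$ for $t\le\rho_i/2$, while always $\alpha_i\le2$.

For the second pair, (2.4) gives $\beta_i(t)\ge t^2h_i^2/(2\rho_i^2(t+\rho_i))$. By (2.3), this bound is sharp up to a constant if $x_i$ is not ahead, or if $t\le\rho_i/2$. If $x_i$ is ahead, then $\beta_i(t)\ge t/2$ for $t\ge2\rho_i$, while always $\beta_i(t)\le2t$.

By (E.8) and monotonicity, replacing $\alpha_i,\beta_i$ by $\tilde\alpha_i,\tilde\beta_i$ changes $t_1$ and $t_2$ by bounded factors. The modified $t_1$ is a minimum, and the modified $t_2$ a maximum, of at most $n$ individual thresholds. Each threshold is $0$, $\infty$, $\rho_i$, or the solution of $t^k=y$ for a known $y$ and some $k\in\{1,2,3\}$. Comparisons at $t=\rho_i$ decide which.

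The *cube* of each threshold is therefore computed in $O(1)$ operations. We select the smallest cube for $t_1$ and the largest for $t_2$, and only then take the two cube roots. ∎

## Appendix F. Proof of Lemma 3.4

Keep $a=0$, $e=q/R$ and $\Delta=|\omega-e|$. Put $t=\hat t/(2P)$, $h=q-\tilde s$ and $g=g(\tilde s)$. Then

$$R/(2P^2)\le t\le R/2,\qquad R-r\le t/4,\qquad t+|h|\le2R\le L_0\le2P^2R.$$

This proves the assertions about $L_0$.

Retaining only the term of $a$ in (2.2), and using (2.4), we get $\Gamma(\tilde s)\ge|h\wedge\omega|^2/(2L_0)$. Hence

$$\Gamma(\tilde s)=-\langle g,h\rangle\le L_0|\langle g,\omega\rangle|+|g|\big(2L_0\Gamma(\tilde s)\big)^{1/2},$$

which implies $\Gamma(\tilde s)\le\delta_0$.

It remains to bound $\delta_0$. If $\Delta>1/4$, Lemma 3.3 gives $\lambda r\ge c/n^2$, and the bound $|g|\le2n$ suffices.

Suppose that $\Delta\le1/4$. From $h=(R-t)e+t(e-\omega)$ we obtain $|h|\le r-t/2$ and

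$$h^THh\le2R^2e^THe+2t^2W\Delta^2\le Cn^3\lambda r^2.$$

Along $[q,\tilde s]$ the distance to $x_i$ is at least $r_it/(2r)$, and the numerators in (3.1) with $z=h$ are constant. Integrating along this segment gives

$$\Gamma(\tilde s)\le(2r/t)^3\,h^THh\le n^C\lambda r^2.$$

By (2.5), $|g|^2\le2n\Gamma(\tilde s)/r\le n^C\lambda r$. Finally, $h=(R-t)\omega+R(e-\omega)$ gives

$$\tfrac R2|\langle g,\omega\rangle|\le\Gamma(\tilde s)+R|g|\Delta\le n^C\lambda r^2.$$

Thus $\delta_0\le n^C\lambda r^2$. ∎

## Appendix G. Proof of Lemma 3.5

Put $h=s-q$.

(a) We have $\operatorname{gap}(s)=\sum_iB_i(q;h)$. The denominator in (2.3) lies between $2r_i(1-\beta)$ and $2r_i(1+\beta)$. Since $h^THh=\lambda r^2\beta^2$, both bounds follow.

(b) Let $r_i'=|s-x_i|$. Substituting $nv=\sum u_i$ and $x_i=q-r_iu_i$ in (1.1) gives the exact identity

$$T(s)-q=\sum_i\pi_i\,(r_i'-r_i)\,u_i,\qquad\pi_i=\frac{1/r_i'}{\sum_j1/r_j'}.$$

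Here $|r_i'-r_i|\le|h|$ and $\pi_i\le3/(r_iW)$. By Jensen's inequality and (3.2),

$$(T(s)-q)^TH(T(s)-q)\le\frac{3|h|^2}{W}\sum_i\frac{u_i^THu_i}{r_i}\le6\lambda|h|^2.$$

(c) For any $z$ we have $\lambda\lambda_2|z\wedge h|^2\le(z^THz)(h^THh)$. By (3.2),

$$\sum_i\frac{|z\wedge h|^2}{r_i^3}\le\frac{W}{r^2}|z\wedge h|^2\le2\beta^2\,z^THz.$$

Also $|s-x_i|/r_i\in[1-\beta,1+\beta]$. Minkowski's inequality in (3.1) now shows that, for $\beta\le1/2$,

$$(1-C\beta)H\preceq H(q+th)\preceq(1+C\beta)H\qquad(0\le t\le1).$$

For small $\beta$, the matrix $H(s)$ is therefore invertible. The assertion follows from

$$s-H(s)^{-1}g(s)-q=H(s)^{-1}\int_0^1\big[H(s)-H(q+th)\big]h\,dt.\qquad∎$$

## Appendix H. Proof of Theorem 3.6

Step 0 costs $O(nd)$ and settles the excluded case, which contains $d=1$. Otherwise $q$ is unique. If $r=0$, Lemma 3.2 lists $q$, and Step 1 returns it.

Suppose that $r>0$. By Lemmas 3.2 and 3.3, one of the triples in Step 2 satisfies the hypotheses of Lemma 3.4. Put $\zeta=\varepsilon/(5K)$. In Step 3, use Theorem 2.1 with $\xi=\zeta^2/(4n^C)$, where $C$ is the exponent in Lemma 3.4.

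For the good triple, the output satisfies $\operatorname{gap}(s)\le\zeta^2\lambda r^2/4$ or $|s-q|\le\zeta r$. By Lemma 3.5(a), the first alternative implies the second. Parts (b) and (a) of that lemma then give

$$\operatorname{gap}(T(s))\le6\zeta^2\lambda r^2.$$

The point $s_0$ chosen in Step 4 has no larger gap. So part (a) gives $\|s_0-q\|_q\le5\zeta=\varepsilon/K$. By part (c) and induction,

$$K\|s_k-q\|_q\le\varepsilon^{2^k},$$

which implies the asserted bound on $|s_k-q|$.

Step 1 uses Lemma 3.1 with a tolerance bounded below by a fixed negative power of $n$. Step 2 costs $O(nd)$ operations and at most four cube roots. Step 3 makes at most six calls to Theorem 2.1, with $\log(1/\xi)=O(\log(n/\varepsilon))$. This gives both operation counts.

If $\varepsilon\ge2^{-n}$, the randomized version has $O(n)$ rounds in all, so it fails with probability $O(n^{-3})$. This is at most $1/n$ once $n$ exceeds an absolute constant. For smaller $n$ we use the deterministic version. ∎

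## Appendix I. Proof of Corollary 3.7

Apply the randomized version of Theorem 3.6 with $\varepsilon=1/2$. Unless it returns an observation, take $\lceil\log_2\log_2(1/\eta)\rceil$ Newton steps, each costing $O(nd^2+d^3)$. The remaining assertions follow from $|s-q|\le\eta r_i$ for every $i$, using (2.4) and the triangle inequality. ∎

## Appendix J. Proof of Theorem 4.1

The median is unique, so by symmetry it lies on the horizontal axis. For $0<t<1$,

$$\frac{d}{dt}\Phi(t,0)=\frac{2t}{\sqrt{t^2+\tau^2}}-1-\frac{2(1-t)}{\sqrt{(1-t)^2+3}}.$$

At $t=y\tau^{2/3}$, with $y>0$ fixed, this equals $\big(\tfrac34y-y^{-2}+o(1)\big)\tau^{2/3}$. Hence the first coordinate of $q$ and the distance $r$ are both asymptotic to $(4/3)^{1/3}\tau^{2/3}$. An output within $r/2$ of $q$ must therefore have first coordinate $\asymp\tau^{2/3}$.

Fix the random numbers, and treat them as constants. We claim that, for all sufficiently small $\tau$, the first $k$ operations follow one and the same branch, and every value computed is a convergent Laurent series in $\tau^{1/2^k}$ with finitely many negative powers.

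The claim follows by induction on $k$. Arithmetic operations preserve this form. A square root at most doubles the denominator of the exponents. A comparison has a constant outcome near $0$, because such a series is either identically zero or has a nonzero leading term.

Since the number of operations is bounded, the first coordinate of the output is either zero for all small $\tau$, or asymptotic to a nonzero multiple of $\tau^{j/2^k}$ for some integers $j$ and $k$. As $j/2^k\ne2/3$, the algorithm fails for all sufficiently small $\tau$. This holds for every outcome of the random numbers, and dominated convergence completes the proof. ∎
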